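\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Sm}{\mathcal{S}(m)}
\newcommand{\Sym}{\mathrm{Sym}(m,\R)}
\newcommand{\wA}{\widehat{A}}
\newcommand{\hJ}{\widehat{\mathcal J}^{M}_\alpha}
\newcommand{\hF}{\widehat{\mathcal F}^{M}_\alpha}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
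\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Optimal approximation error in natural parameters:\\ a short proof of convergence and consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the forward map of a Bayesian inverse problem is replaced by a surrogate, the mean $\xi$ and the precision $G$ of the Gaussian noise can be refitted to absorb the modelling error. Schneider and Helin proposed to choose them by minimising the expected Kullback--Leibler divergence between the exact and the surrogate posterior. They proved that this objective is bi-convex, that proximal alternating minimisation of its regularised version converges to a critical point, and that empirical minimisers are consistent. We give a short, self-contained proof of these results. In the variables $(G\xi,G)$ the objective is jointly convex, and the required moment and growth bounds follow from two scalar inequalities. Neither Kurdyka--\L{}ojasiewicz theory nor empirical process theory is needed. The proof uses only fourth moments. It also shows that the critical point is unique, that the iterates converge linearly to the global minimiser, and that the double-loop estimator is consistent without a compactness constraint.
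\end{abstract}

\section{Introduction}

Let an unknown $x$ with prior distribution $\mu_0$ on a separable Banach space $X$ be observed through
\begin{equation}\label{eq:ip}
  y=A(x)+\delta\epsilon,
\end{equation}
where $A:X\to\R^m$, $\delta>0$, and $\epsilon\sim\N(0,I_m)$ is independent of $x$. We write $\lambda$ for the law of $(x,y)$ and $p$ for the law of $y$.

If $A$ is too costly to evaluate, one works with a surrogate $\wA:X\to\R^m$. The approximation error model \cite{Arridge,KS} accounts for this substitution by using the likelihood $\N(\wA(x)+\xi,G^{-1})$. The pair $(\xi,G)$ ranges over $\Theta:=\R^m\times\Sm$, where $\Sm$ is the cone of symmetric positive definite matrices. With $\norm{u}_G^2=\ip{u}{Gu}$, the resulting posterior is
\[
  \hat\mu(dx|y;\xi,G)\propto \exp\big(-\tfrac12\norm{\wA(x)-y+\xi}_G^2\big)\,\mu_0(dx).
\]
The \emph{optimal approximation error} (OAE) approach of Schneider and Helin \cite{SH} selects $(\xi,G)$ by minimising
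\begin{equation}\label{eq:J}
  \J(\xi,G)=-\E^\lambda\log\frac{d\hat\mu(\cdot|y;\xi,G)}{d\mu_0}(x).
\end{equation}
Up to a constant, this is the Kullback--Leibler (KL) divergence of the exact posterior from $\hat\mu$, averaged over the data. Since the infimum need not be attained, they regularise and consider, for $\alpha>0$,
\begin{equation}\label{eq:Ja}
  \J_\alpha(\xi,G)=\J(\xi,G)+\alpha\Reg(G),\qquad \Reg(G)=\delta^2\tr G-\log\det G .
\end{equation}

Their analysis leads up to the following statement, which we regard as the main theorem of that paper \cite[Proposition~4.16, with Lemma~4.13]{SH}. Under a non-degeneracy condition on $\wA$, the functional $\J_\alpha$ is coercive, all its critical points are non-degenerate local minima, and proximal alternating minimisation converges to one of them. Without the condition, $\J$ is constant along lines in $\xi$. The purpose of this note is to prove this theorem in a simpler way.

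\subsection{Our contribution}

The surrogate posteriors form an exponential family with natural parameter $(G\xi,G)$. Since $\Reg$ involves only $G$, the whole of $\J_\alpha$ is convex in this parameter. From this starting point we prove the main theorem, the structural theorems on which it rests, and both consistency theorems of \cite{SH}. No result of \cite{SH} is used in the proofs.

\begin{itemize}
\item Theorem~\ref{thm:convex} gives smoothness, bi-convexity and the description of the critical points of $\J$ \cite[Theorems~2.5 and~2.7]{SH}. The original proof bounds posterior moments through sub-Gaussian estimates and an imported $L^q$ bound on density ratios. We use only that reweighting by $e^{-V}$ cannot increase the second moment of a function $V\ge0$.

\item Theorems~\ref{thm:landscape} and~\ref{thm:main} contain the main theorem. Coercivity in both variables at once comes from the inequality $|s|\le s+e^{-s}$, which replaces the decomposition in \cite[Lemma~4.15]{SH} and the tail estimates that follow it. Strict convexity leaves only one critical point, so convergence of the iterates is a compactness argument. The Kurdyka--\L{}ojasiewicz convergence theorem and the cut-off construction needed to apply it \cite[Theorem~4.6 and Remark~4.8]{SH} drop out.

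\item Theorem~\ref{thm:consistency} gives consistency of the single-loop and double-loop estimators \cite[Theorems~5.4 and~5.9]{SH} by one argument. It needs neither the confinement estimates of \cite[Lemma~5.3]{SH} nor a uniform law of large numbers over a function space.
\end{itemize}

The shorter proofs also give more. The iterates converge linearly to the unique global minimiser from every starting point, whereas \cite{SH} leaves open the possibility of several local minima. Under the non-degeneracy condition, the compactness constraint on the double-loop estimator discussed in \cite[Remark~5.10]{SH} can be removed. Finally, a fourth-moment condition replaces the Lipschitz, differentiability and sub-Gaussian hypotheses.

\subsection{Literature overview}

Apart from \cite{SH}, the closest work is that of Schneider, Helin and Taghizadeh \cite{SHT}. They show that the expected KL divergence is convex as a functional of an unnormalised negative log-likelihood, and they prove consistency of a double-loop estimator by bracketing. Convexity of $\J$ in $(G\xi,G)$ is an instance of their principle, once one notices that the Gaussian negative log-likelihoods are linear in $(G\xi,G)$ modulo constants. It is also an instance of the classical convexity of log-partition functions \cite[Proposition~3.1]{WJ}, which McNamara, Loper and Regier \cite{MLR} applied to the same averaged divergence in amortised variational inference. What we add is the use of these coordinates for OAE, together with the short estimates that complete the proof.

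The other ingredients are also known ideas, and we prove each in the form needed. The moment bound is Chebyshev's inequality for oppositely ordered functions \cite{HLP}. The growth bound uses a crude version of the Pinsker--Barron estimate for the $L^1$ norm of a log-likelihood ratio \cite{Barron}. Lemma~\ref{lem:ident} is the identification argument found in the proof of \cite[Lemma~5.7]{SH}, here put to a different use.

That cluster points of proximal block iterations are critical is classical \cite{GS}. The two inequalities we use to show it are the standard ones \cite{ABRS}, and the rate follows by Polyak's argument \cite{Polyak}. For consistency we use the stochastic Lipschitz argument of \cite{Newey} and the localisation of convex minimisers in \cite[Lemma~2]{HP}. Related results on Monte Carlo maximum likelihood are in \cite{Geyer,MNPR}.

\emph{Structure of the paper.} Section~\ref{sec:oae} passes to natural parameters and proves smoothness and convexity. Section~\ref{sec:opt} proves the main theorem. Section~\ref{sec:emp} treats the empirical estimators, and Section~\ref{sec:concl} concludes.

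\section{Optimal approximation error in natural parameters}\label{sec:oae}

We view $\Theta$ as an open convex subset of $\R^m\times\Sym$, with the inner product $\ip{(v,H)}{(v',H')}=v\cdot v'+\tr(HH')$. Note that the convex hull of a compact subset of $\Theta$ is again a compact subset of $\Theta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{assumption}\label{ass:mom}
The maps $A$ and $\wA$ are measurable and $\E^{\mu_0}\big(\norm{A(x)}^4+\norm{\wA(x)}^4\big)<\infty$.
\end{assumption}

This holds whenever $A$ and $\wA$ are Lipschitz and $\mu_0$ is sub-Gaussian, which is \cite[Assumption~1]{SH}. Define
\[
  r(x,y)=\wA(x)-y,\qquad T=\big(r,\tfrac12\, r\otimes r\big),\qquad \Psi(\xi,G)=(G\xi,G).
\]
The map $\Psi$ is a smooth diffeomorphism of $\Theta$ onto itself, with inverse $(b,G)\mapsto(G^{-1}b,G)$. For $\theta=\Psi(\xi,G)$, expanding the square gives
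\begin{equation}\label{eq:square}
  V_\theta:=\tfrac12\norm{r+\xi}_G^2=\ip{\theta}{T}+\tfrac12\norm{\xi}_G^2 .
\end{equation}
The last term does not depend on $x$, so it cancels on normalisation.

To cover the empirical objectives at the same time, let $\nu$ be any probability measure on $X$ with $\E^\nu\norm{\wA}^4<\infty$, and set
\begin{equation}\label{eq:loss}
  \ell^\nu_\theta(x,y):=\ip{\theta}{T(x,y)}+\log\E^\nu e^{-\ip{\theta}{T(\cdot,y)}}
  =V_\theta(x,y)+\log\E^\nu e^{-V_\theta(\cdot,y)} .
\end{equation}
Then $\nu_\theta^y(dx):=e^{-\ell_\theta^\nu(x,y)}\nu(dx)$ is a probability measure. For $\nu=\mu_0$ it is $\hat\mu(\cdot|y;\xi,G)$; in this case we denote it by $\hat\mu^y_\theta$ and write $\ell_\theta=\ell_\theta^{\mu_0}$. Thus
\begin{equation}\label{eq:F}
  \J=\F\circ\Psi,\qquad\text{where}\quad \F(\theta):=\E^\lambda\ell_\theta .
\end{equation}

\begin{theorem}[Smoothness and convexity]\label{thm:convex}
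Let Assumption~\ref{ass:mom} hold.
\begin{itemize}
\item[(i)] The functionals $\F$ and $\J$ are finite and twice continuously differentiable on $\Theta$, and their first two derivatives may be taken under $\E^\lambda$. Moreover, $\F$ is convex, with
\begin{equation}\label{eq:hess}
  \nabla^2\F(\theta)[h,h]=\E^p\Var^{\hat\mu_\theta^y}\ip{h}{T(\cdot,y)} .
\end{equation}
\item[(ii)] The functional $\J$ is bi-convex. Each of its critical points is a global minimiser, and in particular has a positive semi-definite Hessian.
\item[(iii)] A point $(\xi,G)$ is critical for $\J$ if and only if, with $\theta=\Psi(\xi,G)$,
\[
  \E^{\mu_0}\wA=\E^p\E^{\hat\mu^y_\theta}\wA
  \quad\text{and}\quad
  \E^\lambda\big[(r+\xi)\otimes(r+\xi)\big]=\E^p\E^{\hat\mu^y_\theta}\big[(r+\xi)\otimes(r+\xi)\big].
\]
\end{itemize}
\end{theorem}

The next lemma supplies all the integrability needed in this paper. Derivatives are taken in $\theta$.

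\begin{lemma}[Domination]\label{lem:dom}
The function $\theta\mapsto\ell_\theta^\nu(x,y)$ is smooth and convex on $\Theta$, with
\begin{equation}\label{eq:der}
  \nabla\ell^\nu_\theta(x,y)=T(x,y)-\E^{\nu^y_\theta}T(\cdot,y),\qquad
  \nabla^2\ell^\nu_\theta(x,y)=\Cov^{\nu^y_\theta}T(\cdot,y).
\end{equation}
For each compact $K\subset\Theta$ there is a constant $C_K$, independent of $\nu$, $x$ and $y$, such that
\begin{equation}\label{eq:dom}
  \sup_{\theta\in K}\Big(|\ell^\nu_\theta|^2+\norm{\nabla\ell^\nu_\theta}^2+\norm{\nabla^2\ell^\nu_\theta}\Big)(x,y)
  \le C_K\Big(1+\norm{r(x,y)}^4+\E^\nu\norm{r(\cdot,y)}^4\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $V=V_\theta$. For $\theta\in K$, the quantities $\xi$, $G$ and $G^{-1}$ are bounded, so
\begin{equation}\label{eq:comp}
  \norm{T}\le C(1+V),\qquad 0\le V\le C(1+\norm{r}^2).
\end{equation}
By \eqref{eq:square}, the $k$th derivative of $e^{-\ip{\theta}{T}}$ is at most a constant times $(1+V)^ke^{-V}$, which is bounded. We may therefore differentiate under $\E^\nu$. This gives \eqref{eq:der}, and convexity follows.

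Jensen's inequality gives $-\E^\nu V\le\log\E^\nu e^{-V}\le0$, and hence $|\ell_\theta^\nu|\le V+\E^\nu V$. Next, $(s^2-t^2)(e^{-s}-e^{-t})\le0$ for all $s,t\ge0$. Put $s=V(x',y)$ and $t=V(x'',y)$, and integrate against $\nu(dx')\nu(dx'')$. The result is
\[
  \E^{\nu_\theta^y}V^2=\frac{\E^\nu[V^2e^{-V}]}{\E^\nu e^{-V}}\le\E^\nu V^2 .
\]
By \eqref{eq:comp}, it follows that $\E^{\nu^y_\theta}\norm{T}^2\le C(1+\E^\nu\norm{r}^4)$. These bounds, together with \eqref{eq:der} and \eqref{eq:comp}, give \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) For $\nu=\mu_0$, the right-hand side of \eqref{eq:dom} is $\lambda$-integrable by Assumption~\ref{ass:mom} and \eqref{eq:ip}. Dominated convergence gives the claims for $\F$, and the chain rule gives those for $\J=\F\circ\Psi$.

(ii) The map $\Psi$ is affine in each of $\xi$ and $G$ separately, so $\J$ is bi-convex. As $\Psi$ is a diffeomorphism, $(\xi,G)$ is critical for $\J$ exactly when $\Psi(\xi,G)$ is critical for $\F$. A critical point of a convex function is a global minimiser.

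(iii) By \eqref{eq:der}, the equation $\nabla\F(\theta)=0$ says that $r$ has the same first and second moments under $\lambda$ as under $\hat\mu_\theta^y(dx)\,p(dy)$. This is equivalent to the same statement for $r+\xi$. Both measures have $y$-marginal $p$, so the condition on first moments reduces to the stated one for $\wA$.
\end{proof}

\section{Optimisation of the regularised objective functional}\label{sec:opt}

We first show that $\J_\alpha$ has compact sublevel sets and a single critical point. Convergence of the algorithm then follows directly.

\subsection{Coercivity and uniqueness}

The non-degeneracy condition is that of \cite[Assumption~2]{SH}.

\begin{assumption}\label{ass:nd}
If $v\in\R^m$ and $v\cdot\wA$ is $\mu_0$-almost surely constant, then $v=0$.
\end{assumption}

Put $\F_\alpha(b,G):=\F(b,G)+\alpha\Reg(G)$, so that $\J_\alpha=\F_\alpha\circ\Psi$. The function $\Reg$ is smooth and convex, because $\log\det$ is concave on $\Sm$. In terms of the eigenvalues $\gamma_i$ of $G$ it equals $\sum_i(\delta^2\gamma_i-\log\gamma_i)$. It is therefore bounded from below, and it tends to infinity when the smallest eigenvalue tends to zero.

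\begin{theorem}\label{thm:landscape}
Let Assumptions~\ref{ass:mom} and~\ref{ass:nd} hold and let $\alpha>0$. Then the sublevel sets of $\J_\alpha$ are compact subsets of $\Theta$, and $\J_\alpha$ has exactly one critical point $\hat z=(\hat\xi,\widehat G)$. This point is the global minimiser, and $\nabla^2\J_\alpha(\hat z)$ is positive definite. In particular, $\J_\alpha$ is coercive and Morse.
\end{theorem}

Assumption~\ref{ass:nd} enters only through the first of the following two lemmas.

\begin{lemma}[Identifiability]\label{lem:ident}
Let Assumption~\ref{ass:nd} hold and let $h\in\R^m\times\Sym$. If $\ip{h}{T(\cdot,y)}$ is $\mu_0$-almost surely constant for Lebesgue-almost every $y$, then $h=0$.
\end{lemma}

\begin{proof}
Write $h=(v,H)$. Up to a function of $y$ alone, $\ip{h}{T(\cdot,y)}$ equals $(v-Hy)\cdot\wA+\frac12\wA\cdot H\wA$. Subtracting these expressions for two non-exceptional points $y,y'$ shows that $H(y-y')\cdot\wA$ is almost surely constant, so $H(y-y')=0$. Such differences span $\R^m$, whence $H=0$. Then $v\cdot\wA$ is almost surely constant, and $v=0$.
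\end{proof}

\begin{lemma}[Linear growth]\label{lem:growth}
Under Assumptions~\ref{ass:mom} and~\ref{ass:nd} there are $c,C>0$ such that $\F(\theta)\ge c\norm{\theta}-C$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The density of $\lambda$ with respect to $\mu_0\otimes\N(0,\delta^2I_m)$ is $e^w$, where
\[
  w(x,y)=\frac{\norm{y}^2-\norm{y-A(x)}^2}{2\delta^2}\in L^1(\lambda).
\]
Since $\E^{\mu_0}e^{-\ell_\theta(\cdot,y)}=1$ for every $y$, we have $\E^\lambda e^{-(\ell_\theta+w)}=1$. The inequality $|s|\le s+e^{-s}$ holds for all real $s$, because $2t\le e^t$. Applying it to $s=\ell_\theta+w$ gives
\begin{equation}\label{eq:L1}
  \E^\lambda|\ell_\theta|\le\F(\theta)+1+2\,\E^\lambda|w| .
\end{equation}

Now consider the seminorm $N(h):=\E^\lambda\big|\ip{h}{T-\E^\lambda[T|y]}\big|$ on $\R^m\times\Sym$. If $N(h)=0$, then $\ip{h}{T}$ agrees $\lambda$-almost everywhere with a function of $y$. As $\lambda$ is equivalent to the product of $\mu_0$ and Lebesgue measure, Lemma~\ref{lem:ident} gives $h=0$. So $N$ is a norm on a finite-dimensional space. Finally, $\ell_\theta-\ip{\theta}{T}$ is an integrable function of $y$ alone, and therefore
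\[
  c\norm{\theta}\le N(\theta)=\E^\lambda\big|\ell_\theta-\E^\lambda[\ell_\theta|y]\big|\le2\,\E^\lambda|\ell_\theta| .
\]
Combine this with \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
By Lemma~\ref{lem:growth}, both $\norm{\theta}$ and $\Reg(G)$ are bounded on a sublevel set of $\F_\alpha$. Such a set is thus bounded and stays away from $\partial\Theta$, so it is compact by continuity. In particular, $\F_\alpha$ attains its minimum.

The measure $\hat\mu_\theta^y$ is equivalent to $\mu_0$, and $p$ is equivalent to Lebesgue measure. Hence \eqref{eq:hess} and Lemma~\ref{lem:ident} give $\nabla^2\F_\alpha\succeq\nabla^2\F\succ0$ throughout $\Theta$. The minimiser $\hat\theta$ is therefore the only critical point of $\F_\alpha$.

The diffeomorphism $\Psi^{-1}$ carries the sublevel sets and critical points of $\F_\alpha$ onto those of $\J_\alpha$. At $\hat z=\Psi^{-1}(\hat\theta)$, the chain rule and $\nabla\F_\alpha(\hat\theta)=0$ give
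\[
  \nabla^2\J_\alpha(\hat z)=D\Psi(\hat z)^\top\,\nabla^2\F_\alpha(\hat\theta)\,D\Psi(\hat z)\succ0 .\qedhere
\]
\end{proof}

\subsection{Proximal alternating minimisation}

The algorithm is that of \cite{SH}, and it runs in the original variables $z=(\xi,G)$.

\begin{definition}[Proximal alternating minimisation]\label{def:pam}
Fix $0<\zeta_-<\zeta_+$, parameters $\zeta_k^1,\zeta_k^2\in(\zeta_-,\zeta_+)$ and a point $z_0=(\xi_0,G_0)\in\Theta$. For $k\ge1$, let $z_k=(\xi_k,G_k)$ be given by
\begin{align*}
  \xi_k&=\argmin_{\xi\in\R^m}\Big[\J_\alpha(\xi,G_{k-1})+\frac1{\zeta_k^1}\norm{\xi-\xi_{k-1}}^2\Big],\\
  G_k&=\argmin_{G\in\Sm}\Big[\J_\alpha(\xi_k,G)+\frac1{\zeta_k^2}\norm{G-G_{k-1}}^2\Big].
\end{align*}
\end{definition}

The matrix norm here may come from any inner product on $\Sym$. Gradients in the proof below refer to that inner product.

\begin{theorem}[Convergence]\label{thm:main}
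Let Assumption~\ref{ass:mom} hold and let $\alpha>0$.
\begin{itemize}
\item[(i)] If Assumption~\ref{ass:nd} holds, then for every $z_0\in\Theta$ the iterates are uniquely defined, remain in a compact subset of $\Theta$, and converge to the critical point $\hat z$ of $\J_\alpha$. Moreover, $\norm{z_k-\hat z}\le Cq^k$ for some $C>0$ and $q\in(0,1)$.
\item[(ii)] If Assumption~\ref{ass:nd} fails, then there is $v\ne0$ such that $\J(\xi+tG^{-1}v,G)=\J(\xi,G)$ for all $(\xi,G)\in\Theta$ and $t\in\R$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorems~\ref{thm:convex} and~\ref{thm:landscape}, each subproblem is strictly convex with compact sublevel sets, so it has a unique solution. Put $e_k:=\J_\alpha(z_k)-\J_\alpha(\hat z)\ge0$. Comparing each solution with the previous iterate shows that $z_k$ and $(\xi_k,G_{k-1})$ lie in the compact set $S:=\{\J_\alpha\le\J_\alpha(z_0)\}$, and that
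\begin{equation}\label{eq:descent}
  \norm{z_k-z_{k-1}}^2\le\zeta_+(e_{k-1}-e_k).
\end{equation}
The subproblems are posed on open sets, so their solutions satisfy
\[
  \nabla_\xi\J_\alpha(\xi_k,G_{k-1})=-\frac{2}{\zeta_k^1}(\xi_k-\xi_{k-1}),\qquad
  \nabla_G\J_\alpha(\xi_k,G_k)=-\frac{2}{\zeta_k^2}(G_k-G_{k-1}).
\]
Since $\J_\alpha$ is $C^2$, its gradient is Lipschitz on the convex hull of $S$. Hence
\begin{equation}\label{eq:grad}
  \norm{\nabla\J_\alpha(z_k)}\le C\norm{z_k-z_{k-1}} .
\end{equation}
The sequence $e_k$ decreases to a limit, so \eqref{eq:descent} and \eqref{eq:grad} give $\nabla\J_\alpha(z_k)\to0$. Every cluster point of $(z_k)$ is thus critical, and so equals $\hat z$. As $S$ is compact, $z_k\to\hat z$.

For the rate, recall that $\nabla^2\J_\alpha(\hat z)\succ0$. Taylor expansion at $\hat z$ gives $c\norm{z_k-\hat z}^2\le e_k\le C\norm{\nabla\J_\alpha(z_k)}^2$ for large $k$. With \eqref{eq:descent} and \eqref{eq:grad} we obtain $e_k\le C(e_{k-1}-e_k)$, that is, $e_k\le\frac{C}{1+C}\,e_{k-1}$. Thus $e_k$, and with it $\norm{z_k-\hat z}$, decays geometrically.

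(ii) Take $v\neq0$ with $v\cdot\wA$ almost surely constant. Replacing $\xi$ by $\xi+tG^{-1}v$ adds $(tv,0)$ to $\theta$, and so adds $t\,v\cdot(\wA(x)-y)$ to $\ip{\theta}{T}$. For $\mu_0$-almost every $x$ this is one and the same function of $y$, which cancels in \eqref{eq:loss}.
\end{proof}

\section{Concentration under empirical approximations}\label{sec:emp}

Suppose now that $\lambda$ is accessible only through samples. The two empirical objectives of \cite{SH} differ only in the measure $\nu$ inserted in \eqref{eq:loss}.

\begin{definition}[Single-loop and double-loop estimators]\label{def:emp}
Let $(x_j,y_j)_{j=1}^M$ be i.i.d.\ with law $\lambda$. For $\theta=(b,G)\in\Theta$ set
\[
  \hF(\theta):=\alpha\Reg(G)+\frac1M\sum_{j=1}^M\ell_\theta^{\nu_j}(x_j,y_j),\qquad \hJ:=\hF\circ\Psi .
\]
In the \emph{single-loop} case, $\nu_j=\mu_0$. In the \emph{double-loop} case, $\nu_j=\frac1L\sum_{i=1}^L\delta_{x_{i,j}}$, where the $x_{i,j}$ are i.i.d.\ with law $\mu_0$ and independent of the pairs, and $L=L(M)\to\infty$ as $M\to\infty$.
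\end{definition}

By the second expression in \eqref{eq:loss}, the double-loop objective is that of \cite[Definition~5.6]{SH}. For a Gaussian prior on $\R^n$ and linear $\wA$, the loss $\ell_\theta$ is the logarithm of the prior density minus that of the surrogate posterior density, so the single-loop objective is that of \cite[Definition~5.1]{SH}. Besides the Euclidean distance, \cite{SH} uses the pseudo-metric
\[
  d_\Phi(z,z')=\E^\lambda\big|\ell_{\Psi(z)}-\ell_{\Psi(z')}\big| .
\]

\begin{theorem}[Consistency]\label{thm:consistency}
Let Assumption~\ref{ass:mom} hold and let $\alpha,\varepsilon>0$. For either estimator, each of the following holds with probability tending to one as $M\to\infty$.
\begin{itemize}
\item[(i)] For a given non-empty compact $K\subset\Theta$, every minimiser of $\hJ$ over $K$ lies within $\varepsilon$ of $\argmin_K\J_\alpha$, both in the Euclidean distance and in $d_\Phi$.
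\item[(ii)] If Assumption~\ref{ass:nd} holds, then $\hJ$ attains its minimum over $\Theta$, and every minimiser lies within $\varepsilon$ of $\hat z$.
\end{itemize}
\end{theorem}

Part (i) contains \cite[Theorem~5.9]{SH}, and part (ii) contains \cite[Theorem~5.4]{SH}. Both rest on a consequence of Lemma~\ref{lem:dom}.

\begin{lemma}\label{lem:ulln}
Under Assumption~\ref{ass:mom}, $\E\sup_{K}|\hF-\F_\alpha|\to0$ for every compact $K\subset\Theta$.
\end{lemma}

\begin{proof}
We may assume that $K$ is convex. For $(\nu,x,y)=(\nu_j,x_j,y_j)$, the right-hand side of \eqref{eq:dom} has expectation
\begin{equation}\label{eq:env}
  C_K\big(1+\E^\lambda\norm{r}^4+\E^{\mu_0\otimes p}\norm{r}^4\big)<\infty ,
\end{equation}
whatever the values of $j$, $M$ and $L$.

Fix $\theta\in K$ and put $D_M:=(\ell^{\nu_1}_\theta-\ell_\theta)(x_1,y_1)$. This vanishes in the single-loop case. In the double-loop case it is the logarithm of $\E^{\nu_1}e^{-V_\theta(\cdot,y_1)}/\E^{\mu_0}e^{-V_\theta(\cdot,y_1)}$, so it tends to zero in probability by the law of large numbers, applied conditionally on $y_1$. By \eqref{eq:dom} and \eqref{eq:env} it is bounded in $L^2$, and hence $\E|D_M|\to0$. The law of large numbers for the outer samples now gives
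\[
  \E\big|\hF(\theta)-\F_\alpha(\theta)\big|
  \le\E|D_M|+\E\Big|\frac1M\sum_{j=1}^M\ell_\theta(x_j,y_j)-\F(\theta)\Big|\longrightarrow0 .
\]
Again by \eqref{eq:dom} and \eqref{eq:env}, the Lipschitz constant of $\hF-\F_\alpha$ on $K$ has expectation at most $C$, uniformly in $M$. Applying the last display at the points of a finite $\eta$-net of $K$, we get $\limsup_M\E\sup_K|\hF-\F_\alpha|\le C\eta$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
(i) By continuity and compactness, there is $g>0$ such that every $z\in K$ with $\J_\alpha(z)<\min_K\J_\alpha+g$ satisfies $\dist(z,\argmin_K\J_\alpha)<\varepsilon$. Lemma~\ref{lem:ulln}, applied to $\Psi(K)$, shows that $\sup_K|\hJ-\J_\alpha|<g/2$ with probability tending to one. On this event, every minimiser of $\hJ$ over $K$ is such a point $z$. The claim for $d_\Phi$ follows, since $\varepsilon$ is arbitrary and the gradient bound in \eqref{eq:dom}, on the convex hull of $\Psi(K)$, gives $d_\Phi(z,z')\le C\norm{z-z'}$ for $z,z'\in K$.

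(ii) Choose a closed ball $B\subset\Theta$ centred at $\hat\theta=\Psi(\hat z)$, so small that $\Psi^{-1}(B)$ lies within $\varepsilon$ of $\hat z$. By Theorem~\ref{thm:landscape}, $g:=\min_{\partial B}\F_\alpha-\F_\alpha(\hat\theta)>0$. With probability tending to one, $\sup_B|\hF-\F_\alpha|<g/2$, and then $\hF>\hF(\hat\theta)$ on $\partial B$. The function $\hF$ is convex by Lemma~\ref{lem:dom}, and every segment from $\hat\theta$ to a point of $\Theta\setminus B$ crosses $\partial B$. Hence $\hF>\hF(\hat\theta)$ on all of $\Theta\setminus B$. So $\hF$ attains its minimum over $\Theta$, and does so only in $B$.
\end{proof}

\begin{remark}
For a given finite sample, the double-loop objective can fail to have a minimiser. Take $X=\R$, $m=1$, $\wA(x)=x$, the single pair $(x_1,y_1)=(0,0)$ and the two inner samples $\pm a$, with $a^2>2\alpha\delta^2$. Then
\[
  \hJ(0,G)=\big(\alpha\delta^2-\tfrac12a^2\big)G-\alpha\log G\longrightarrow-\infty\qquad\text{as }G\to\infty .
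\]
These data satisfy conditions (E1) and (E2) of \cite[Proposition~4.17]{SH}, so the finite-sample coercivity asserted there needs a further hypothesis. This does not affect the theorems of \cite{SH} proved above.
\end{remark}

\section{Conclusions}\label{sec:concl}

In the variables $(G\xi,G)$, the regularised OAE problem is a smooth convex problem. One moment bound gives both differentiability and uniform convergence of the empirical objectives. One identifiability lemma gives strict convexity and, through the $L^1$ bound \eqref{eq:L1}, coercivity. The convergence and consistency theorems of \cite{SH} then follow by compactness. In particular, under the non-degeneracy condition, the limit of the algorithm of \cite{SH} does not depend on its initialisation.

\begin{thebibliography}{99}

\bibitem{Arridge}
S.~R. Arridge, J.~P. Kaipio, V.~Kolehmainen, M.~Schweiger, E.~Somersalo, T.~Tarvainen and M.~Vauhkonen.
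Approximation errors and model reduction with an application in optical diffusion tomography.
\emph{Inverse Problems} 22 (2006), 175--195.

\bibitem{ABRS}
H.~Attouch, J.~Bolte, P.~Redont and A.~Soubeyran.
Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--\L{}ojasiewicz inequality.
\emph{Math. Oper. Res.} 35 (2010), 438--457.

\bibitem{Barron}
A.~R. Barron.
Entropy and the central limit theorem.
\emph{Ann. Probab.} 14 (1986), 336--342.

\bibitem{Geyer}
C.~J. Geyer.
On the convergence of Monte Carlo maximum likelihood calculations.
\emph{J. Roy. Statist. Soc. Ser. B} 56 (1994), 261--274.

\bibitem{GS}
L.~Grippo and M.~Sciandrone.
On the convergence of the block nonlinear Gauss--Seidel method under convex constraints.
\emph{Oper. Res. Lett.} 26 (2000), 127--136.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
\emph{Inequalities}. 2nd ed., Cambridge University Press, 1952.

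\bibitem{HP}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Preprint, 1993. arXiv:1107.3806.

\bibitem{KS}
J.~Kaipio and E.~Somersalo.
\emph{Statistical and Computational Inverse Problems}. Springer, 2005.

\bibitem{MLR}
D.~McNamara, J.~Loper and J.~Regier.
Globally convergent variational inference.
\emph{Advances in Neural Information Processing Systems} 37 (2024). arXiv:2501.08201.

\bibitem{MNPR}
B.~Miasojedow, W.~Niemiro, J.~Palczewski and W.~Rejchel.
Asymptotics of Monte Carlo maximum likelihood estimators.
arXiv:1412.6371, 2014.

\bibitem{Newey}
W.~K. Newey.
Uniform convergence in probability and stochastic equicontinuity.
\emph{Econometrica} 59 (1991), 1161--1167.

\bibitem{Polyak}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Comput. Math. Math. Phys.} 3 (1963), 864--878.

\bibitem{SH}
F.~Schneider and T.~Helin.
Optimal approximation error approach in Bayesian inverse problems.
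arXiv:2610.38434, 2026.

\bibitem{SHT}
F.~Schneider, T.~Helin and L.~Taghizadeh.
A convex approximation framework for neural likelihood-based Bayesian inverse problems.
arXiv:2607.06252, 2026.

\bibitem{WJ}
M.~J. Wainwright and M.~I. Jordan.
Graphical models, exponential families, and variational inference.
\emph{Found. Trends Mach. Learn.} 1 (2008), 1--305.

\end{thebibliography}

\end{document}
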